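# The Price of Partial Feedback in Adversarial Multi-Agent Social Welfare Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online maximization of the Nash social welfare (NSW) of $N$ agents over $K$ arms with adversarial utilities. Zhang, Deo-Campo Vuong, and Luo (2024) obtain $\sqrt T$-regret with full information, and give an example in which bandit feedback forces regret $cT$ for some $c<10^{-3}$. One might still hope that the loss is always small, that another fairness measure avoids it, or that a little more feedback removes it. We determine how far each of these hopes can go.

First, for every continuous welfare function $f$, the long-run minimax regret per round under bandit feedback converges, as $K$ grows, to the largest gap between $f$ and its convex envelope. For NSW this limit is exactly $1-1/N$, and we find the speed of convergence up to absolute constants. Second, if the learner may inspect any $m<K$ arms per round, then sublinear regret is possible if and only if $f$ is convex or a polynomial of degree at most $m$. For NSW, missing one entry of the utility matrix per round already forces linear regret. Finally, the optimal competitive ratio for NSW has a phase transition at $m=N$. It is $\frac{(N-m)^{1-m/N}}{N}K+O_N(1)$ for $m<N$, and $\Theta(K^{1-1/N})$ for every fixed $m\ge N$.

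## 1 Introduction

In multi-agent social welfare optimization, a learner repeatedly chooses a distribution over $K$ arms, each of which gives some utility to each of $N$ agents. She is scored by a social welfare function (SWF) of the agents' expected utilities. The central example is their geometric mean, NSW, which rewards her for mixing arms that serve different agents.

Zhang et al. (2024) introduced the adversarial version of this problem. They prove $\widetilde O(\sqrt T)$ regret when the whole utility matrix is revealed after each round, and $\Omega(T)$ regret when only the row of the sampled arm is revealed. Their lower bound for NSW uses $N=K=2$ and has a constant below $10^{-3}$. It does not exclude an algorithm that always collects 99% of the optimal welfare, nor a no-regret algorithm that looks at two arms per round. They note that nonlinearity of the SWF matters, but prove hardness only for NSW and for the product of the utilities.

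We give lower bounds that settle these questions, together with matching algorithms.

- **(Section 3)** Under bandit feedback with many arms, the minimax regret per round is exactly the *nonconvexity* $\rho(f)$ of the SWF. It is attained by an algorithm that never mixes arms. For NSW, the long-run regret per round is
$$1-\frac1N-\Theta\left(\min\left\{K^{-1/N},\frac{\log\log K}{\log K}\right\}\right),$$
with absolute constants, for all $N\ge2$ and $K\ge16$. With many agents and arms, the trivial bound $T$ is therefore asymptotically optimal.

- **(Section 4.1)** We then let the learner read $m<K$ rows of her choice in each round, and classify all continuous SWFs. Convex functions and polynomials of degree at most $m$ admit $\widetilde O(\sqrt T)$ regret. Every other function forces $\Omega(T)$. For NSW, the full-information assumption of Zhang et al. cannot be relaxed by even one entry.

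- **(Section 4.2)** We also ask what fraction of the optimal NSW can be guaranteed. With fewer rows than agents, the competitive ratio is linear in $K$, and we find the exact coefficient. The $N$-th row improves the ratio by a factor of order $K^{1/N}$, while the next $K^{o(1)}$ rows improve it only by $K^{o(1)}$.

### 1.1 Related Work

The closest work is Zhang et al. (2024). We use their model, and their idea of hiding the correlation between arms behind identical marginals. Hossain et al. (2021) and Jones et al. (2023) study the product of utilities in stochastic environments. Later work treats other stochastic models (Pardeshi et al., 2026; Wang and Xu, 2026), and a separate line measures fairness across rounds (Barman et al., 2023; Sarkar et al., 2026). We know of no improvement to the adversarial lower bound.

Our problem is a partial monitoring game. For finite games, Piccolboni and Schindelhauer (2001) determine when sublinear regret is possible, and Lemma B.1 below is a continuous analogue of their necessary condition. Rustichini (1999) and Lugosi et al. (2008) compete with a weaker benchmark, defined by the worst environment consistent with the feedback. We keep the original benchmark and compute the unavoidable loss.

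Reading $m$ rows resembles linear prediction from $m$ attributes per example. Cesa-Bianchi et al. (2010) show that two attributes suffice for the squared loss, and our estimator for polynomial SWFs is the degree-$m$ version of theirs. Bullins et al. (2016) use indistinguishable distributions to show that one attribute does not suffice for the squared loss, and that no fixed number suffices for the absolute or hinge loss. Theorem 4.1 classifies all continuous multivariate objectives in our model, for every $m<K$.

The quantity $\rho(f)$ comes from the study of duality gaps (Aubin and Ekeland, 1976; Udell and Boyd, 2016). Our constructions also use two standard devices: parity distributions, and moment matching by duality with polynomial inequalities, as in Lepski et al. (1999).

## 2 Preliminaries

**General Notation.** We write $\Delta_K$ for the probability simplex, $e_i$ for a basis vector, and $\mathbf 1$ for the all-one vector. The average of the coordinates of $x$ is $\bar x$, the $i$-th row of $u$ is $u_{i,:}$, and $(z)_+=\max\{z,0\}$. Arm indices are taken modulo $K\ge 2$. Logarithms are natural.

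**Social Welfare Functions.** An SWF is any continuous $f:[0,1]^N\to[0,1]$. We assume neither concavity nor monotonicity. Let $\mathrm{NSW}(x)=\prod_n x_n^{1/N}$ and $\mathrm{NSW}_{\rm prod}(x)=\prod_n x_n$, always with $N\ge2$. The nonconvexity of $f$ is
$$\rho(f)=\sup\Big\{f\Big(\sum_k\lambda_kx^k\Big)-\sum_k\lambda_kf(x^k)\Big\},$$
where the supremum is over finite convex combinations of points of $[0,1]^N$. Equivalently, it is the largest gap between $f$ and its convex envelope.

**Problem Setup.** The environment fixes $u_1,\dots,u_T\in[0,1]^{K\times N}$ in advance. In round $t$ the learner chooses $p_t\in\Delta_K$, possibly at random, and then receives feedback.

- With *bandit feedback*, she sees the row $u_{t,i_t,:}$ for $i_t\sim p_t$.
- With *$m$-row feedback*, she reads up to $m$ rows of $u_t$, chosen adaptively.

Bandit feedback is thus a restricted form of $1$-row feedback. Put
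$$W(p)=\sum_{t}f(u_t^\top p),\qquad \mathrm{OPT}=\max_{p\in\Delta_K}W(p),\qquad \mathrm{ALG}=\mathbb E\sum_tf(u_t^\top p_t).$$
The regret is $\mathrm{OPT}-\mathrm{ALG}$. Its minimax value under bandit feedback is $R_T(f,K)$. For $f=\mathrm{NSW}$, the competitive ratio $\Gamma(N,K,m)$ is the infimum of all $\gamma$ for which some algorithm with $m$-row feedback guarantees $\mathrm{OPT}\le\gamma\,\mathrm{ALG}+o(T)$ uniformly over sequences.

**Indistinguishable Environments.** For a finite signed measure $\pi$ on matrices, let $F_\pi(p)=\int f(u^\top p)\,d\pi(u)$. We write $\pi\equiv_m\pi'$ if the two measures have the same marginal on every set of $m$ rows. All our lower bounds use the following standard argument.

**Lemma 2.1.** *Let $(\pi_\theta)$ be a finite family of probability distributions with $\pi_\theta\equiv_m\pi_{\theta'}$ for all $\theta,\theta'$. For uniformly random $\theta$, set*
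$$V^\star=\mathbb E_\theta\max_pF_{\pi_\theta}(p),\qquad V=\max_p\mathbb E_\theta F_{\pi_\theta}(p).$$
*For every algorithm with $m$-row feedback, every $T$, and every $\gamma\ge0$, some sequence has $\mathrm{OPT}-\gamma\,\mathrm{ALG}\ge(V^\star-\gamma V)T$. The same holds with entries in place of rows.*

*Proof.* Draw $\theta$, and then draw the $u_t$ i.i.d. from $\pi_\theta$. Fix the learner's random seed and her past observations. The event that she now reads a given list of rows and sees values in a given set depends only on those rows. Its probability is therefore the same for all $\theta$. By induction, $p_t$ is independent of $\theta$. Given $\theta$, it is also independent of $u_t$. Hence $\mathbb E[\mathrm{ALG}]\le VT$, while $\mathbb E[\mathrm{OPT}]\ge V^\star T$. Some sequence attains at least the average of $\mathrm{OPT}-\gamma\,\mathrm{ALG}$. ∎

In particular, the minimax regret is at least $(V^\star-V)T$, and the competitive ratio is at least $V^\star/V$.

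**Connection to Multi-Armed Bandits.** For $A$ actions with rewards $r_t(a)\in[0,1]$ fixed in advance, the INF algorithm of Audibert and Bubeck (2010) sees only the reward of its chosen action $a_t$ and guarantees
$$\mathbb E\sum_tr_t(a_t)\ge\max_a\sum_tr_t(a)-O(\sqrt{AT}).\tag{1}$$
The bound remains true if the algorithm instead sees an independently drawn $[0,1]$-valued variable with mean $r_t(a_t)$. To see this, draw all these variables in advance and use $\mathbb E\max\ge\max\mathbb E$.

## 3 The Minimax Regret with Bandit Feedback

In this section we show that the long-run regret per round tends to $\rho(f)$ as $K\to\infty$.

### 3.1 Upper Bound: Never Mixing Arms

**Theorem 3.1.** *Every SWF satisfies $R_T(f,K)\le\rho(f)T+O(\sqrt{KT})$.*

*Proof.* Run INF with rewards $f(u_{t,i,:})$, and play $p_t=e_i$ when it selects arm $i$. By the definition of $\rho$, every $p$ satisfies
$$W(p)\le\sum_ip_iW(e_i)+\rho(f)T\le\max_iW(e_i)+\rho(f)T.$$
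Now apply (1). ∎

### 3.2 Lower Bound

This algorithm makes no attempt to balance the agents by mixing. Nevertheless, its constant is optimal.

**Theorem 3.2.** *For every SWF $f$ and $\varepsilon>0$ there is $K_0$ such that $R_T(f,K)\ge(\rho(f)-\varepsilon)T$ for all $K\ge K_0$ and all $T$. The bound also holds with $1$-row feedback.*

In the hard instance, almost all arms are copies of one another, so mixing them achieves nothing. A few hidden arms complement them, and every arm looks the same when viewed alone.

*Proof.* Take any list $x^0,\dots,x^{s-1}\in[0,1]^N$ with $s\le K$, indexed modulo $s$. For $\theta\in\{1,\dots,K\}$, define $\pi_\theta$ as follows. Draw $J$ uniformly modulo $s$. Set row $\theta+k$ to $x^{J+k}$ for $1\le k<s$, and set every other row to $x^J$. Each row is uniform on the list, so $\pi_\theta\equiv_1\pi_{\theta'}$.

The uniform distribution on arms $\theta,\dots,\theta+s-1$ always produces the mean of the list. Thus
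$$V^\star\ge f\Big(\frac1s\sum_kx^k\Big).\tag{2}$$
For any $p$, let $z_\theta=p_{\theta+1}+\dots+p_{\theta+s-1}$. Then
$$\|u^\top p-x^J\|_\infty\le z_\theta,\qquad \mathbb E_\theta z_\theta=\frac{s-1}K.\tag{3}$$

By continuity, rational weights suffice in the definition of $\rho$. Allowing repetitions, we can therefore choose the list, independently of $K$, so that
$$f\Big(\frac1s\sum_kx^k\Big)-\frac1s\sum_kf(x^k)\ge\rho(f)-\frac\varepsilon3.$$
Uniform continuity gives an $L$ with $|f(x)-f(y)|\le\varepsilon/3+L\|x-y\|_\infty$ for all $x,y$. By (3),
$$V\le\frac1s\sum_kf(x^k)+\frac\varepsilon3+\frac{Ls}K.$$
For $K\ge\max\{s,3Ls/\varepsilon\}$, Lemma 2.1 completes the proof. ∎

The constant is easy to evaluate for the usual fairness measures. Suppose that $f$ is concave and symmetric, with $f(c\mathbf 1)=c$. Let $D=\max_x(\bar x-f(x))$, which is attained at a vertex of the cube. The inequalities $\bar x-D\le f(x)\le\bar x$ give $\rho(f)\le D$. Averaging the cyclic shifts of a maximizer gives $\rho(f)\ge D$. This yields the first three rows below. The values for the minimum and the product appear in Udell and Boyd (2016, Table 1).

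| SWF | Limiting regret per round |
|---|---|
| $\mathrm{NSW}$ | $1-1/N$ |
| Egalitarian welfare $\min_nx_n$ | $1-1/N$ |
| Generalized Gini index with weights $\omega\in\Delta_N$ | $\sum_n(1/N-\omega_n)_+$ |
| $\mathrm{NSW}_{\rm prod}$ | $(1-1/N)^N$ |

### 3.3 NSW with Finitely Many Arms

For NSW we can also say how quickly the limit is approached. Define
$$\delta=\min_{j\in\{1,\dots,N\}}\Big\{\frac{j-1}N+K^{-j/N}\Big\}.$$

**Theorem 3.3.** *For all $N,K\ge2$ and all $T$,*
$$\Big(1-\frac1N-2\delta\Big)T\le R_T(\mathrm{NSW},K)\le\Big(1-\frac1N-\frac\delta8\Big)T+O(\sqrt{KT}).$$
*For $K\ge16$, the ratio of $\delta$ to $\min\{K^{-1/N},\log\log K/\log K\}$ lies in $[\frac14,2]$.*

The proof is in Appendix A. The lower bound uses the instance above, with each arm neglecting $j$ agents. For the upper bound, INF may also mix an arm with the uniform distribution. The welfare of that mixture is not observable, so we feed INF a surrogate that depends on one row only.

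## 4 Reading Several Rows per Round

The instance of Section 3 is exposed as soon as the learner can compare two rows. We now ask what additional rows can achieve in general.

### 4.1 Impossibility Results: a Complete Classification

**Theorem 4.1.** *Fix an SWF $f$ and $1\le m<K$, and consider $m$-row feedback.*

1. *If $f$ is convex or a polynomial of total degree at most $m$, the minimax regret is $O(\sqrt{T\log T})$.*
2. *Otherwise, it is at least $cT$ for all $T$, for some $c>0$.*

*The constants depend on $f$, $K$, and $m$. Under bandit feedback, sublinear regret is possible if and only if $f$ is convex.*

Thus the only concave SWFs learnable from bandit feedback are the affine ones. When $K>N$, the function $\mathrm{NSW}_{\rm prod}$ needs exactly $N$ rows, whereas NSW needs all $K$. In fact, NSW needs every entry.

**Theorem 4.2.** *Let $f=\mathrm{NSW}$ and $N,K\ge2$. Even if the learner adaptively reads any $KN-1$ entries of $u_t$ after each round, the minimax regret is at least $cT$ for some $c=c(N,K)>0$.*

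The proofs are in Appendix B.1. Parity constraints easily give indistinguishable environments with different expected welfare. That alone is not enough, because the environments may share an optimal strategy, as they always do for convex $f$. We show that any failure of convexity lets the environment pin the optimum near an interior point of its choice. Any hidden difference in the gradient at that point then separates the optimal strategies.

### 4.2 Competitive Ratio: a Phase Transition at $m=N$

Since sublinear regret is out of reach for NSW, we turn to multiplicative guarantees. For $m<N$, let
$$\kappa=\frac{(N-m)^{1-m/N}}N=\max_{a\in\Delta_{m+1}}a_0^{1-m/N}(a_1\cdots a_m)^{1/N},\tag{4}$$
where the equality is the weighted AM-GM inequality.

**Theorem 4.3.** *Let $N\ge2$ and $1\le m<K$.*

1. *If $m<N$, then $\kappa K\le\Gamma(N,K,m)\le\kappa K+N\kappa^{1-N}$. For $m=1$, the ratio $\kappa K+1$ is achievable with bandit feedback.*
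2. *If $m\ge N$, then $\dfrac{K^{1-1/N}}{54m^3}\le\Gamma(N,K,m)\le3K^{1-1/N}$.*

For two agents, the ratio is within $1$ of $K/2$ with one row. It is $\Theta(\sqrt K)$ with two rows, or with any larger fixed number. At the other extreme, fix $K$ and let $N\to\infty$, so that $\kappa\to1$. Playing the uniform distribution is $K$-competitive by monotonicity and homogeneity. In this limit, a learner who reads all but one row has no better guarantee than one who reads nothing.

#### 4.2.1 Upper Bound: Uniform or Sparse Strategies

We show that every strategy is comparable either to the uniform distribution or to a strategy with small support. The learner can play the former without feedback and can evaluate the latter exactly.

*Proof of the upper bounds.* Let $p$ maximize $W$, and fix $\tau>0$. For a tuple of arms $\mathbf i=(i_1,\dots,i_N)$, put $p_{\mathbf i}=\prod_np_{i_n}$ and $q_{\mathbf i}=\frac1N\sum_ne_{i_n}$. Call the tuple *heavy* if $p_{\mathbf i}>\tau^N$. In the expansion
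$$\mathrm{NSW}(u^\top p)^N=\sum_{\mathbf i}p_{\mathbf i}\prod_nu_{i_n,n},$$
the other tuples contribute at most $\tau^N\prod_n\sum_iu_{i,n}$. Since the $N$-th root is subadditive,
$$\mathrm{NSW}(u^\top p)\le\tau K\cdot\mathrm{NSW}(u^\top\mathbf 1/K)+\sum_{\mathbf i\text{ heavy}}p_{\mathbf i}^{1/N}\prod_nu_{i_n,n}^{1/N}.\tag{5}$$

Under $q_{\mathbf i}$, agent $n$ receives at least $u_{i_n,n}/N$. The last product is therefore at most $N\cdot\mathrm{NSW}(u^\top q_{\mathbf i})$. Also, $\sum_{\rm heavy}p_{\mathbf i}^{1/N}\le\tau^{1-N}\sum_{\mathbf i}p_{\mathbf i}=\tau^{1-N}$.

Let $Q$ be the set of all $q_{\mathbf i}$ supported on at most $m$ arms. If every heavy tuple has at most $m$ distinct arms, summing (5) over rounds gives
$$\mathrm{OPT}\le\tau K\cdot W(\mathbf 1/K)+N\tau^{1-N}\max_{q\in Q}W(q).$$
The learner tosses one coin with odds $\tau K:N\tau^{1-N}$. On the first outcome she always plays $\mathbf 1/K$. On the second she runs INF over $Q$, reading the rows in the support of the chosen strategy. By (1), her ratio is at most $\tau K+N\tau^{1-N}$.

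If $m\ge N$, the condition on heavy tuples is automatic. The choice $\tau=(N/K)^{1/N}$ gives the ratio $2N^{1/N}K^{1-1/N}\le3K^{1-1/N}$.

If $m<N$, take $\tau=\kappa$. Consider a tuple with more than $m$ distinct arms. Let $j_0$ be its most probable arm, and let $j_1,\dots,j_m$ be other distinct arms in it. By (4), $p_{\mathbf i}\le p_{j_0}^{N-m}p_{j_1}\cdots p_{j_m}\le\kappa^N$, so the tuple is not heavy.

Finally, if $m=1$, all heavy tuples are constant, and the sum in (5) is at most $\sum_ip_i\mathrm{NSW}(u_{i,:})$. Hence $\mathrm{OPT}\le\kappa K\cdot W(\mathbf 1/K)+\max_iW(e_i)$. The same algorithm with odds $\kappa K:1$ has ratio $\kappa K+1$ and uses only bandit feedback. ∎

#### 4.2.2 Lower Bounds

A round in which some agent values no arm has zero NSW under every strategy. The environment can use such rounds to mislead the learner without giving her any welfare. When $m<N$, they hide a useful set of $m+1$ arms completely.

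When $m\ge N$, this is no longer enough, because $N$ rows can certify that a round has positive value. We instead give one agent a rare favorite arm that changes from round to round. Moment matching then makes this agent indistinguishable from one who usually values nothing. Both constructions are in Appendix B.2.

## 5 Conclusion

The linear regret found by Zhang et al. (2024) can be as large as the nonconvexity of the welfare function, and no larger. It persists for every SWF that is neither convex nor polynomial until all rows are revealed. For NSW, it also rules out any competitive ratio independent of $K$ with a bounded number of rows.

Two quantitative questions remain. The constants $c$ in Theorems 4.1 and 4.2 come from compactness and may be very small. How do they depend on $K$? Also, part 2 of Theorem 4.3 fixes the exponent of $K$ only for $m=K^{o(1)}$. What is the exponent when $m$ is a power of $K$?

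## A Omitted Details in Section 3

We prove Theorem 3.3. Throughout, $\rho=1-1/N\ge1/2$.

### A.1 Lower Bound

Use the instance from Theorem 3.2, with vectors $x^k\in\{0,1\}^N$ that each have exactly $j$ zeros. By (3), in every round $j$ agents receive at most $z_\theta$. Jensen's inequality gives
$$V\le\Big(\frac{s-1}K\Big)^{j/N}.$$
Let $j$ attain the minimum in the definition of $\delta$.

- If $j=1$ and $K\ge N$, use the $N$ vectors $\mathbf 1-e_n$. Then $V^\star\ge\rho$ by (2), and $V\le((N-1)/K)^{1/N}\le2\delta$.
- If $2\le j\le N/2$, use two vectors with disjoint zero sets. Then $V\le K^{-j/N}$, and (2) gives
$$V^\star\ge4^{-j/N}\ge1-\frac{j\log4}N\ge\rho-\frac{2(j-1)}N.$$
- If $j=1$ and $K<N$, then $2\delta\ge2N^{-1/N}\ge1$. If $j>N/2$, then $2\delta\ge2(j-1)/N\ge\rho$. In these cases the claim follows from $R_T\ge0$.

In the first two cases $V^\star-V\ge\rho-2\delta$, and Lemma 2.1 applies. ∎

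### A.2 Upper Bound

Define
$$\phi(x)=\mathrm{NSW}\Big(\frac1K\mathbf 1+\Big(1-\frac1K\Big)x\Big),\qquad q^i=\frac12e_i+\frac1{2K}\mathbf 1.$$
Run INF with two actions for each arm $i$.

- The first plays $e_i$ and has reward $\mathrm{NSW}(u_{t,i,:})$.
- The second plays $q^i$ and has reward $\frac\rho2\phi(u_{t,i,:})$. INF is given the unbiased estimate $\mathbb I\{i_t=i\}\,\rho\,\phi(u_{t,i,:})/(2q^i_i)$, which lies in $[0,1]$.

Let $p^\star$ maximize $W$, and put $y_t=u_t^\top p^\star$ and $v_t=\mathrm{NSW}(y_t)$. Since $y_{t,n}\le\min\{1,\sum_ku_{t,k,n}\}$,
$$(u_t^\top q^i)_n\ge\frac12\Big(u_{t,i,n}+\frac{y_{t,n}}K\Big)\ge\frac{y_{t,n}}2\Big(u_{t,i,n}+\frac1K\Big).$$
Taking geometric means and using $\phi\le1$,
$$\mathrm{NSW}(u_t^\top q^i)\ge\frac{v_t}2\phi(u_{t,i,:})\ge\frac\rho2\phi(u_{t,i,:})-\frac12(\rho-v_t)_+.$$
So the welfare of every action is at least its reward minus $\frac12(\rho-v_t)_+$.

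Apply (1), and bound the best action from below by the mixture that gives weight $p_i^\star/2$ to each action of arm $i$. With $h(v)=v+\frac12(\rho-v)_+$, we obtain
$$\mathrm{OPT}-\mathrm{ALG}\le\sum_t\Big[h(v_t)-\sum_ip_i^\star\Big(\frac12\mathrm{NSW}(u_{t,i,:})+\frac\rho4\phi(u_{t,i,:})\Big)\Big]+O(\sqrt{KT}).$$
The function $h$ is increasing and convex, and $v_t\le\bar y_t$ by AM-GM. Hence $h(v_t)\le\sum_ip_i^\star h(\overline{u_{t,i,:}})$. Each bracket is therefore at most the maximum over $[0,1]^N$ of
$$\Phi(x)=h(\bar x)-\frac12\mathrm{NSW}(x)-\frac\rho4\phi(x).$$

Since $\Phi$ is convex, it suffices to check the vertices. As $\delta\le1$, we have $\Phi(\mathbf 1)=\frac12-\frac\rho4\le\rho-\frac\delta8$. At a vertex with $j\ge1$ zeros,
$$\Phi=\rho-\frac{j-1}{2N}-\frac\rho4K^{-j/N}\le\rho-\frac\delta8.\qquad∎$$

### A.3 The Order of $\delta$

Let $K\ge16$ and $\lambda=\log\log K/\log K$, so that $1/\log K\le\lambda<1$. The choices $j=1$ and $j=\lceil\lambda N\rceil$ give $\delta\le\min\{K^{-1/N},2\lambda\}$.

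Conversely, take $j\ge2$. If $j/N\ge\lambda/2$, then $(j-1)/N\ge\lambda/4$. Otherwise $K^{-j/N}\ge(\log K)^{-1/2}\ge\lambda$. Thus $\delta\ge\min\{K^{-1/N},\lambda/4\}$. ∎

## B Omitted Details in Section 4

### B.1 Proofs of Theorems 4.1 and 4.2

The following lemma applies to both row feedback and entry feedback.

**Lemma B.1.** *Suppose that the SWF $f$ is not convex. Let $\sigma_+,\sigma_-$ be finitely supported distributions on $(0,1)^{K\times N}$ with equal marginals on every set of entries that can be read in one round. If $F_{\sigma_+}-F_{\sigma_-}$ is not constant on $\Delta_K$, then the minimax regret is at least $cT$ for some $c>0$ independent of $T$.*

*Proof.* **Step 1: smoothing.** Let $Z$ have a smooth density supported in $[-\eta,\eta]^N$. Then $g(x)=\mathbb Ef(x+Z)$ is smooth on $U=(\eta,1-\eta)^N$. For a distribution $\pi$ on matrices with rows in $U$, put $G_\pi(p)=\int g(u^\top p)\,d\pi$.

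We have $G_\pi=F_{\tilde\pi}$, where $\tilde\pi$ is obtained by drawing one independent copy of $Z$ and adding it to every row. This operation preserves equality of marginals. We may therefore apply Lemma 2.1 with $G$ in place of $F$.

By continuity, $f$ violates convexity at three points of the open cube. The non-constancy of $F_{\sigma_+}-F_{\sigma_-}$ also involves only finitely many values of $f$ in the open cube. Since $g\to f$ pointwise there as $\eta\to0$, we can fix $\eta$ so that:

- $g$ is not convex on $U$;
- all rows occurring under $\sigma_\pm$ lie in $U$;
- $H=G_{\sigma_+}-G_{\sigma_-}$ is not constant.

There is then a nonempty relatively open set $S$ in the relative interior of $\Delta_K$ on which the gradient of $H$ along the simplex never vanishes. Fix $q\in S$.

**Step 2: pinning the optimum near $q$.** Since $g$ is smooth and not convex, there are $x\in U$ and $v\in\mathbb R^N$ with $v^\top\nabla^2g(x)v=-2$. Let $\pi$ be the law of the matrix with rows $x+\zeta\xi_iq_i^{-1/2}v$, where the $\xi_i$ are independent uniform signs and $\zeta>0$ is small. By Taylor's theorem, uniformly in $p\in\Delta_K$,
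$$G_\pi(p)=g(x)-\zeta^2\sum_i\frac{p_i^2}{q_i}+O(\zeta^3)=g(x)-\zeta^2-\zeta^2\sum_i\frac{(p_i-q_i)^2}{q_i}+O(\zeta^3).$$
Fix $\zeta$ so small that all rows lie in $U$ and $G_\pi(q)>\max_{p\in\Delta_K\setminus S}G_\pi(p)$.

**Step 3: separating the optima.** Let $\pi_\pm=(1-\varepsilon)\pi+\varepsilon\sigma_\pm$. These distributions have the same readable marginals. For small $\varepsilon>0$, all maximizers of $G_{\pi_+}$ and of $G_{\pi_-}$ lie in $S$. A common maximizer would be a critical point in $S$ of $G_{\pi_+}-G_{\pi_-}=\varepsilon H$, and there is no such point. By compactness, $V<V^\star$. ∎

**Proof of Theorem 4.1, part 2.** Since $f$ is not a polynomial of degree at most $m$, Lemma C.1 gives $x,y\in(0,1)^N$ with
$$D:=\sum_{k=0}^{m+1}(-1)^k\binom{m+1}kf\Big(x+\frac k{m+1}(y-x)\Big)\ne0.$$
Set each of the first $m+1$ rows to $x$ or $y$, uniformly subject to the number of $y$'s being even (for $\sigma_+$) or odd (for $\sigma_-$). Set all other rows to $x$.

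Under either distribution, any $m$ of the first $m+1$ rows are independent and uniform on $\{x,y\}$. Hence $\sigma_+\equiv_m\sigma_-$. The difference $F_{\sigma_+}-F_{\sigma_-}$ is $0$ at $e_1$, and is $2^{-m}D$ at the uniform distribution on the first $m+1$ arms. Lemma B.1 applies. ∎

**Proof of Theorem 4.1, part 1.** If $f$ is convex, then $\rho(f)=0$ and Theorem 3.1 applies. Since affine functions are convex, this and part 2 with $m=1$ also prove the claim about bandit feedback.

Now let $f$ be a polynomial of degree at most $m$. Assign the factors of each monomial to different arguments. This gives a function $M(x^1,\dots,x^m)$ that is affine in each argument and satisfies $M(x,\dots,x)=f(x)$. In round $t$, read independent uniform rows $i_1,\dots,i_m$, and define
$$\widehat F_t(p)=K^mp_{i_1}\cdots p_{i_m}M(u_{t,i_1,:},\dots,u_{t,i_m,:}).$$
Then $\mathbb E\widehat F_t(p)=f(u_t^\top p)$ for every $p$, and $|\widehat F_t|\le C$ for a constant $C$ independent of $T$.

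Hedge over $A$ experts with rewards in $[-C,C]$ has expected regret $O(C\sqrt{T\log A})$ (Freund and Schapire, 1997). Run it with rewards $\widehat F_t$ on the grid $\{p\in\Delta_K:Tp\in\mathbb Z^K\}$, which has at most $(T+1)^K$ points. Since $p_t$ is independent of $\widehat F_t$, the true regret against the grid is $O(C\sqrt{KT\log T})$. Every $p$ is within $\ell_1$-distance $K/T$ of the grid, and $f$ is Lipschitz, so rounding costs $O(1)$. ∎

**Proof of Theorem 4.2.** Let $\sigma_+$ and $\sigma_-$ be uniform on the matrices in $\{\frac13,\frac23\}^{K\times N}$ with an even and an odd number of entries $\frac23$, respectively. They agree on any $KN-1$ entries. Both NSW and the parity sign factor over columns, so
$$F_{\sigma_+}(p)-F_{\sigma_-}(p)=2^{1-KN}\Bigg(\sum_{b\in\{0,1\}^K}(-1)^{\sum_i b_i}\Big(\frac{1+\langle b,p\rangle}3\Big)^{1/N}\Bigg)^N.$$
The inner sum vanishes at $p=e_1$, since flipping $b_2$ cancels its terms in pairs. At $p=\mathbf 1/K$ it is, up to sign, a $K$-th finite difference of $z^{1/N}$. This is nonzero, because the $K$-th derivative of $z^{1/N}$ has no zero on $(0,\infty)$. As NSW is not convex, Lemma B.1 applies. ∎

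### B.2 Lower Bounds in Theorem 4.3

**The case $m<N$.** Partition the agents into a set $C_0$ of size $N-m$ and singletons $C_1,\dots,C_m$. For each arm $\theta$, define $\pi_\theta$ in three steps.

1. Draw a uniform arm $I$.
2. Draw bits $b_0,\dots,b_m$ uniformly, subject to the number of zeros being even if $I=\theta$ and odd otherwise.
3. For $0\le k\le m$, let arm $I+k$ give utility $b_k$ to the agents in $C_k$. All other entries are zero.

Given $I$, any $m$ rows involve at most $m$ of the bits, and these are independent and uniform under either parity. So $\pi_\theta\equiv_m\pi_{\theta'}$.

The welfare is zero unless all bits equal $1$, which requires $I=\theta$. With $c=2^{-m}/K$, we therefore have
$$F_{\pi_\theta}(p)=c\,p_\theta^{1-m/N}\prod_{k=1}^mp_{\theta+k}^{1/N}\le c\Big(\Big(1-\frac mN\Big)p_\theta+\frac1N\sum_{k=1}^mp_{\theta+k}\Big).$$
The equality and (4) give $V^\star=c\kappa$. Averaging the inequality over $\theta$ gives $V\le c/K$. By Lemma 2.1, $\Gamma\ge\kappa K$. ∎

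**The case $m\ge N$.** Agents $1,\dots,N-1$ share a utility column $a\in\{0,1\}^K$, and agent $N$ has a column $b\in\{0,1\}^K$. The welfare of $p$ is
$$\langle a,p\rangle^{1-1/N}\langle b,p\rangle^{1/N}.$$
We construct measures on pairs $(a,b)$.

Let $\beta_x$ be the law of $K$ independent Bernoulli$(x)$ bits. Let $\beta_x^\theta$ be the same law with bit $\theta$ forced to $1$. Then $\beta_0^\theta$ is the point mass at $e_\theta$, and $\beta_x^\theta\le\beta_x/x$ for $x>0$. Under either law, the probability of an event that depends on $m$ bits is a polynomial in $x$ of degree at most $m$.

With the signed measures $\mu,\nu$ of Lemma C.2, it follows that
$$A_\theta:=\int\beta_x^\theta\,d\mu(x)\equiv_m\beta_0^\theta,\qquad B:=\beta_0+\int\beta_y\,d\nu(y)\equiv_m\beta_{1/K}.$$
These signed measures satisfy $|A_\theta|\le A^+$ and $|B|\le B^+$, where
$$A^+=\int\frac{\beta_x}x\,d|\mu|(x),\qquad B^+=\beta_0+\int\beta_y\,d|\nu|(y).$$
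Neither $A^+$ nor $B^+$ depends on $\theta$. Define
$$\pi_\theta=\beta_0^\theta\otimes\beta_{1/K}+\big(A^+\otimes B^+-A_\theta\otimes B\big).\tag{6}$$
The term in parentheses lies between $0$ and $2A^+\otimes B^+$. So $\pi_\theta$ is nonnegative, and $\pi_\theta\equiv_mA^+\otimes B^+$ for every $\theta$. In particular, all $\pi_\theta$ have the same finite positive mass. Normalizing them does not change $V^\star/V$, so we compute with (6) directly.

To bound $V^\star$, play $p=\frac12e_\theta+\frac1{2K}\mathbf 1$ and keep only the first term of (6). There $a=e_\theta$, and $b\neq0$ with probability at least $1-1/e$. Hence
$$V^\star\ge\frac{1-1/e}2K^{-1/N}.$$

To bound $V$, fix any $p$. By Jensen's inequality, the first term of (6) contributes at most $p_\theta^{1-1/N}K^{-1/N}$. The average of this over $\theta$ is at most $1/K$. For the second term, Jensen's inequality and Lemma C.2 give
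$$\int\langle a,p\rangle^{1-1/N}dA^+\le\int x^{-1/N}d|\mu|(x)\le2(4m^2)^{1/N}\le4m.$$
Since $b=0$ under $\beta_0$, we also have
$$\int\langle b,p\rangle^{1/N}dB^+\le\|\nu\|\le\frac{2m^2}K.$$
Therefore $V\le(1+16m^3)/K\le17m^3/K$. By Lemma 2.1,
$$\Gamma\ge\frac{1-1/e}{34m^3}K^{1-1/N}\ge\frac{K^{1-1/N}}{54m^3}.\qquad∎$$

## C Auxiliary Lemmas

The first lemma is a local form of a theorem of Fréchet (1909).

**Lemma C.1.** *Let $f$ be continuous on $[0,1]^N$. Suppose that $\sum_{k=0}^{m+1}(-1)^k\binom{m+1}kf(x+kv)=0$ whenever $x$ and $x+(m+1)v$ lie in $(0,1)^N$. Then $f$ is a polynomial of total degree at most $m$.*

*Proof.* The smoothed function $g$ from Lemma B.1 satisfies the same identities on $U$. Replace $v$ by $\zeta v$, divide by $\zeta^{m+1}$, and let $\zeta\to0$. This shows that all directional derivatives of $g$ of order $m+1$ vanish. By Taylor's theorem, $g$ is a polynomial of degree at most $m$ on $U$.

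As $\eta\to0$, we have $g\to f$ uniformly on compact subsets of the open cube. Polynomials of degree at most $m$ form a finite-dimensional space, so $f$ is such a polynomial on the open cube. Continuity extends this to the closed cube. ∎

**Lemma C.2.** *There are signed measures $\mu$ on $[\frac1{4m^2},1]$ and $\nu$ on $[0,1]$, with total variations $\|\mu\|\le2$ and $\|\nu\|\le2m^2/K$, such that every polynomial $P$ of degree at most $m$ satisfies*
$$P(0)=\int P\,d\mu,\qquad P(1/K)=P(0)+\int P\,d\nu.$$

*Proof.* Write $\|P\|_I$ for the supremum of $|P|$ on $I$. Markov's inequality for polynomials (see Borwein and Erdélyi, 1995) states that $\|P'\|_{[0,1]}\le2m^2\|P\|_{[0,1]}$. Hence
$$|P(1/K)-P(0)|\le\frac{2m^2}K\|P\|_{[0,1]}.$$
With $I=[\frac1{4m^2},1]$, it also gives $\|P\|_{[0,1]}\le\|P\|_I+\frac12\|P\|_{[0,1]}$, and so $|P(0)|\le2\|P\|_I$.

By the Hahn–Banach theorem, the functionals $P\mapsto P(0)$ and $P\mapsto P(1/K)-P(0)$ extend to $C(I)$ and $C([0,1])$, respectively, with these norm bounds. The Riesz representation theorem gives $\mu$ and $\nu$. ∎
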